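\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\AVaR}{\text{AV@R}}

\begin{document}

\title{The distortion premium under Wasserstein ambiguity:\\
a direct proof of the worst case formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a loss with finite mean, priced with a nondecreasing distortion
density $h$. Escobar and Pflug (2018) studied its largest premium over a
Wasserstein ball of order $1\le p<\infty$ and radius $\epsilon>0$. This
premium equals the baseline premium plus $\epsilon\|h\|_q$, where $q$ is
conjugate to $p$. We derive the formula from the definition of the distance by
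couplings, using a one-line comparison of quantiles and one integration over
the levels of $h$. The proof needs neither the quantile formula for the
distance nor any duality or subadditivity theorem for the premium. It also
gives the worst case distributions and decides when the supremum is finite and
when it is attained.

\medskip\noindent
\textbf{Keywords} Distortion premium $\cdot$ Wasserstein distance $\cdot$
Worst case distribution
\end{abstract}

\section{Introduction}\label{sec:intro}

An insurer prices a contract from a model of the loss, and this model may be
wrong. A cautious price is the largest premium among all models close to the
given one. For distortion premia and Wasserstein neighbourhoods this price is
known explicitly. The purpose of this note is to obtain it with as few tools
as possible.

\medskip\noindent
{\bf The distortion principle.}
A {\em distortion density} is a nondecreasing function
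$h:(0,1)\to[0,\infty)$ with integral one. A distribution $F$ on the real line
with finite mean and quantile function $F^{-1}(v)=\inf\{x:F(x)\ge v\}$ has the
premium (Denneberg 1990~\cite{denneberg})
\[
\pi_h(F)=\int_0^1F^{-1}(v)\,h(v)\,dv\in(-\infty,\infty].
\]
The negative part of the integrand is integrable, because $h$ is bounded on
$(0,1/2]$ and $F^{-1}$ is bounded below on $[1/2,1)$.

\medskip\noindent
{\bf The ambiguity principle.}
A {\em coupling} of $F$ and $G$ is a pair $X\sim F$, $Y\sim G$ on a common
probability space. For $1\le p<\infty$ and $\epsilon>0$, the Wasserstein
distance and the {\em robust premium} are
\[
WD_p(F,G)=\inf_{(X,Y)}\bigl(\E|Y-X|^p\bigr)^{1/p},
\qquad
\pi^\epsilon_{h,p}(F)=\sup\{\pi_h(G):WD_p(F,G)\le\epsilon\},
\]
where the infimum runs over all couplings. We call $G$ {\em admissible} if
$WD_p(F,G)\le\epsilon$, and a {\em worst case distribution} if it also attains
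the supremum. Every admissible $G$ inherits a finite mean from $F$, since
$|Y|\le|X|+1+|Y-X|^p$.

The main result of Escobar and Pflug 2018~\cite{escobar} is the formula
\begin{equation}\label{eq:value}
\pi^\epsilon_{h,p}(F)=\pi_h(F)+\epsilon\,\|h\|_q,\qquad \frac1p+\frac1q=1,
\end{equation}
together with the worst case distributions and the conditions for
unboundedness. It is stated there as Propositions 7, 8 and 9.\footnote{Numbers
refer to the arXiv version. Its Proposition 8 displays $\|h\|_q^q$; this is a
misprint for $\|h\|_q$, the value found in its proof.}
Theorem~\ref{thm:main} below contains all three.

\medskip\noindent
{\bf Earlier work.}
Continuity bounds for risk measures w.r.t.\ the Wasserstein distance were
given by Pichler 2013~\cite{pichler}, and closed forms for robust convex risk
measures by Wozabal 2014~\cite{wozabal}. For distortion functionals see also
Liu, Mao, Wang and Wei 2022~\cite{lmww} and, for order one, Kuhn et al.\
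2024~\cite[Proposition 6.18]{kuhn}. Liu, Wang and Wang
2026~\cite[Proposition 1]{lww} allow signed $h$ and state the criterion for
attainment as well as uniqueness for $p>1$. Our contribution concerns the
proof only.

The content of (\ref{eq:value}) is the upper bound. The premium depends on
quantiles, whereas the distance is defined by couplings, and the two must be
related. The shortest proofs known to us do so in two stages. First they
invoke one of the following results:
\begin{itemize}
\item the optimality of the comonotone coupling, that is,
\begin{equation}\label{eq:quantile}
WD_p(F,G)=\|G^{-1}-F^{-1}\|_p,
\end{equation}
which \cite{escobar} quotes from Vallender 1974~\cite{vallender} for $p=1$ and
states without proof for $p>1$;
\item the dual representation of $\pi_h$ (Pflug 2006~\cite{pflug});
\item the subadditivity of $\pi_h$ (see Embrechts and Wang
2015~\cite{embrechts} for the basic case of the $\AVaR$).
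\end{itemize}
Then they apply H\"older's inequality.

\medskip\noindent
{\bf The present proof.}
We use none of these three results. In their place we need only that a larger
loss has larger quantiles and that the integral of the quantile function is
the mean (Lemma~\ref{lem:compare}). The lemma is applied on each level set of
$h$ and integrated over the levels. This integration is the one by which
Young's inequality (Young 1912~\cite{young}), and with it H\"older's, is
classically proved. Thus the whole upper bound costs one line more than its
former second stage. The saving is in the work needed from the definitions; it
disappears if one adopts (\ref{eq:quantile}) as the definition of the
distance, as in \cite{lww}.

The lemma itself is not new. Its proof is the argument of Crandall and Tartar
1980~\cite{crandall} for maps that preserve order and integrals, and
rearrangements are among their examples. Integrating such inequalities over a
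shift is also a classical device, compare Brezis and Strauss
1973~\cite{brezis}. In the usual form it would lead to (\ref{eq:quantile}),
with H\"older's inequality still to follow. We tie the shift to the level of
$h$, so that one integration replaces both steps.

We write $x_+=\max\{x,0\}$ and $x_-=(-x)_+$. The norms $\|\cdot\|_p$ and the
spaces $\mathcal{L}^p$ refer to Lebesgue measure on $(0,1)$. Throughout, $h$
is a distortion density, $\epsilon>0$, $1\le p<\infty$, and $q\in(1,\infty]$
is conjugate to $p$.

\section{Sensitivity of the premium w.r.t.\ the loss distribution}
\label{sec:bound}

In this section we prove the upper bound. We begin by comparing quantiles
under an arbitrary coupling.

\begin{lemma}[Comparison of quantiles]\label{lem:compare}
Let $F$ and $G$ have finite means and let $(X,Y)$ be any coupling of them. For
every $b\in\mathbb{R}$ and every measurable $I\subseteq(0,1)$,
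\[
\int_I\bigl(G^{-1}-F^{-1}-b\bigr)\,dv\le\E(Y-X-b)_+.
\]
\end{lemma}

\begin{proof}
Let $Q$ be the quantile function of $\max\{X,Y-b\}=X+(Y-X-b)_+$. Then
$Q\ge G^{-1}-b$ and $Q\ge F^{-1}$, so
\[
\int_I\bigl(G^{-1}-b-F^{-1}\bigr)\,dv
\le\int_0^1\bigl(Q-F^{-1}\bigr)\,dv=\E(Y-X-b)_+.\qedhere
\]
\end{proof}

\begin{proposition}[Upper bound for distortion densities in $\mathcal{L}^q$]
\label{prop:upper}
Let $F$ have finite mean and finite premium, and let $h\in\mathcal{L}^q$. Then
every admissible $G$ satisfies
\[
\pi_h(G)\le\pi_h(F)+\epsilon\,\|h\|_q.
\]
\end{proposition}

\begin{proof}
Put $w=h/\|h\|_q$ and $\Delta=G^{-1}-F^{-1}$. The claim is
$\int_0^1w\Delta\,dv\le\epsilon$. The negative part of $w\Delta$ is
integrable, so the Fubini--Tonelli theorem applies below.

If $p=1$, Lemma~\ref{lem:compare} with $b=0$ gives, after taking the infimum
over couplings,
\begin{equation}\label{eq:level1}
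\int_{\{w>t\}}\Delta\,dv\le\epsilon .
\end{equation}
As $0\le w\le1$, integration over $0<t<1$ proves the claim.

If $p>1$, Lemma~\ref{lem:compare} with $b=\epsilon t^{q-1}$ gives, for every
coupling,
\begin{equation}\label{eq:levelp}
\int_{\{w>t\}}\bigl(\Delta-\epsilon t^{q-1}\bigr)\,dv
\le\E\bigl(Y-X-\epsilon t^{q-1}\bigr)_+ .
\end{equation}
Integrate over $t>0$ and exchange the order of integration. On the left, $t$
runs up to $w(v)$, and $\int_0^1w^q\,dv=1$. On the right, $t$ runs up to
$((Y-X)_+/\epsilon)^{p-1}$. The result is
\begin{equation}\label{eq:integrated}
\int_0^1w\Delta\,dv-\frac{\epsilon}{q}
\le\frac{\epsilon}{p}\cdot\frac{\E\bigl[(Y-X)_+^p\bigr]}{\epsilon^p}.
\end{equation}
The infimum of the right side over all couplings is at most $\epsilon/p$, and
$\epsilon/p+\epsilon/q=\epsilon$.
\end{proof}

\section{Ambiguity and worst case distributions}\label{sec:ambiguity}

The bound is matched by shifting the quantiles of $F$ upwards, as in
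\cite{escobar}. Let $k:(0,1)\to[0,\infty)$ be nondecreasing with
$\|k\|_p=\epsilon$, let $U$ be uniform on $(0,1)$, and let $F_k$ be the
distribution of $F^{-1}(U)+k(U)$. The coupling with $F^{-1}(U)$ shows that
$F_k$ is admissible. Since $F^{-1}+k$ is nondecreasing, it is a.e.\ the
quantile function of $F_k$, and therefore
\begin{equation}\label{eq:shift}
\pi_h(F_k)=\pi_h(F)+\int_0^1h\,k\,dv .
\end{equation}

\begin{theorem}[The robust premium and its worst case distributions]
\label{thm:main}
Let $F$ have finite mean, let $h$ be a distortion density, $1\le p<\infty$ and
$\epsilon>0$. Then
\[
\pi^\epsilon_{h,p}(F)=\pi_h(F)+\epsilon\,\|h\|_q,
\]
where the value $+\infty$ is allowed. If this value is finite, the following
hold.
\begin{itemize}
\item[(i)] For $p>1$, the supremum is attained at $F_{k^*}$, where
$k^*=\epsilon\,(h/\|h\|_q)^{q/p}$.
\item[(ii)] For $p=1$, let $k_\eta=(\epsilon/\eta)\,\mathbf{1}_{(1-\eta,1)}$,
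$0<\eta\le1$. Then $\pi_h(F_{k_\eta})$ tends to the supremum as
$\eta\downarrow0$. The supremum is attained if and only if $h=\|h\|_\infty$ on
$(1-\eta,1)$ for some $\eta$, and in that case $F_{k_\eta}$ attains it.
\end{itemize}
\end{theorem}

\begin{proof}
If $\pi_h(F)=\infty$, both sides are infinite because $F$ is admissible. Let
$\pi_h(F)<\infty$. The inequality ``$\le$'' is Proposition~\ref{prop:upper} if
$h\in\mathcal{L}^q$ and is trivial otherwise. For ``$\ge$'' we use
(\ref{eq:shift}).

Let $p>1$. If $h\in\mathcal{L}^q$, then $\|k^*\|_p=\epsilon$ and
$\int_0^1hk^*\,dv=\epsilon\|h\|_q$, which proves the formula and (i). If
$h\notin\mathcal{L}^q$, form the same shift with $h_n=\min\{h,n\}$ in place of
$h$. Since $h\ge h_n$, it raises the premium by at least $\epsilon\|h_n\|_q$,
and this tends to infinity.

Let $p=1$. Since $h$ is nondecreasing,
\[
\int_0^1hk_\eta\,dv=\frac{\epsilon}{\eta}\int_{1-\eta}^1h\,dv
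\;\longrightarrow\;\epsilon\,\|h\|_\infty\qquad(\eta\downarrow0),
\]
whether or not $h$ is bounded. This proves the formula. If $h=\|h\|_\infty$ on
$(1-\eta,1)$, the limit is reached at that $\eta$. Conversely, let $h$ be
bounded and let $G$ attain the supremum. Then (\ref{eq:level1}) is an equality
for almost every $t\in(0,1)$. Letting $t\uparrow1$ through such values gives
$\int_{\{w=1\}}\Delta\,dv=\epsilon>0$, by dominated convergence. Hence $h$
takes the value $\|h\|_\infty$ at some point of $(0,1)$, and by monotonicity
at all larger points.
\end{proof}

The worst case distribution in (i) is unique. This also follows from
Lemma~\ref{lem:compare}, see the Appendix.

Escobar and Pflug also consider balls whose order $r$ exceeds the order $p$ of
the moment assumed for $F$. As Theorem~\ref{thm:main} requires only a finite
mean, these cases are covered too.

\begin{corollary}[Boundedness and unboundedness for $r\ge p$]\label{cor:r}
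Let $F$ have a finite $p$-th moment, let $p\le r<\infty$ and let $s$ be
conjugate to $r$.
\begin{itemize}
\item[(i)] If $h\in\mathcal{L}^q$, then
$\pi^\epsilon_{h,r}(F)=\pi_h(F)+\epsilon\|h\|_s<\infty$.
\item[(ii)] If $h\notin\mathcal{L}^s$, in particular if
$\int_0^1h^{s_1}\,dv=\infty$ for some $0<s_1<s$, then
$\pi^\epsilon_{h,r}(F)=\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with order $r$. In (i), $\|h\|_s$ is finite
because $s\le q$. The premium $\pi_h(F)$ is finite by
Proposition~\ref{prop:upper}, because $F$ lies in a ball of order $p$ around
the point mass at zero.
\end{proof}

Part (ii) gives Proposition 9 of \cite{escobar}, in which $s$ is likewise the
conjugate of the order of the ball. The further assumption made there, that
$h\in\mathcal{L}^t$ for all $t<s_1$, is not needed.

\begin{remark}
All shifts $k$ are non-negative. If $F$ is concentrated on $[0,\infty)$, the
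results therefore remain true when the ball is restricted to non-negative
losses.
\end{remark}

\begin{example}
Let $F$ have finite mean and finite premium.
\begin{itemize}
\item For the $\AVaR$ at level $0\le\alpha<1$, the density is
$h=(1-\alpha)^{-1}\mathbf{1}_{(\alpha,1)}$. The surcharge for ambiguity is
$\epsilon(1-\alpha)^{-1/p}$, and it is attained by adding this amount to all
quantiles above level $\alpha$.
\item For the power density $h(v)=\gamma(1-v)^{\gamma-1}$ with $0<\gamma<1$,
the surcharge is $\epsilon\gamma\,(1+q(\gamma-1))^{-1/q}$ if $p>1/\gamma$. It
is infinite if $p\le1/\gamma$, the critical order included.
\end{itemize}
\end{example}

\section{Conclusions}

For a loss with finite mean and a nondecreasing distortion density, the robust
premium of any finite order can be found without solving a transport problem
and without a representation theorem for the premium. One compares the
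quantiles of $X$ and $Y-b$ with those of their maximum and lets $b$ depend on
the level of $h$. The comparison holds for every coupling, so an optimal one
never has to be shown to exist, and atoms of the loss distribution need no
special treatment.

\section*{Appendix}

{\bf Uniqueness of the worst case distribution.}
The following statement is not proved in \cite{escobar}. For baseline
distributions with finite $p$-th moment it is part of
\cite[Proposition 1]{lww}.

\begin{proposition}[Uniqueness for $p>1$]
Let $1<p<\infty$, let $F$ have finite mean and finite premium, and let
$h\in\mathcal{L}^q$. Then $F_{k^*}$ is the only worst case distribution.
\end{proposition}

\begin{proof}
Let $G$ be a worst case distribution. In the notation of
Proposition~\ref{prop:upper}, $\int_0^1w\Delta\,dv=\epsilon$. Put
$b_t=\epsilon t^{q-1}$, so that $\{w>t\}=\{k^*>b_t\}$.
Lemma~\ref{lem:compare} with $I=\{\Delta>b_t\}$ inserts a middle term in
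(\ref{eq:levelp}):
\[
\int_{\{k^*>b_t\}}(\Delta-b_t)\,dv\le\int_0^1(\Delta-b_t)_+\,dv
\le\E(Y-X-b_t)_+ .
\]
Integrated over $t>0$, the left side equals $\epsilon/p$, and the right side
has infimum at most $\epsilon/p$ over all couplings. Hence the non-negative
function
\[
(\Delta(v)-b_t)_+-\mathbf{1}_{\{k^*(v)>b_t\}}\,(\Delta(v)-b_t)
\]
vanishes for almost every $(v,t)$. It is positive whenever $b_t$ lies strictly
between $k^*(v)$ and $\Delta_+(v)$. Thus $\Delta_+=k^*$ a.e.

Moreover, (\ref{eq:integrated}) gives $\E[(Y-X)_+^p]\ge\epsilon^p$ for every
coupling. Along couplings with $\E|Y-X|^p\to WD_p(F,G)^p\le\epsilon^p$ we
therefore have $\E[(X-Y)_+^p]\to0$, and so $\E(X-Y)_+\to0$.
Lemma~\ref{lem:compare}, with $F$ and $G$ exchanged, $b=0$ and
$I=\{\Delta<0\}$, yields $\int_0^1\Delta_-\,dv=0$. Hence $\Delta=k^*$ a.e.,
that is, $G=F_{k^*}$.
\end{proof}

\end{document}
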